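# The Period Gap of the Adam Optimizer: After 2 Comes 34

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam in batch mode has limit cycles of period 2 on quadratic objective functions, as Bock and Weiß have shown. We ask how long the next shortest cycle is, over all quadratics in all dimensions. The answer is determined by the number $q_*>2$ with $\cos(2\pi/q_*)=(\beta_2-\beta_1)/(1-\beta_1\beta_2)$. For all hyperparameters, every even period larger than $q_*$ occurs on a strictly convex quadratic in two variables. In an explicit range containing all $\beta_1\le0.9$, $\beta_2\ge0.999$, no period lies strictly between 2 and the first of these, whatever the learning rate and the Hessian. For the default hyperparameters the periods $3,\dots,33$ are therefore impossible, while 34 and all periods from 48 on occur. The proof reduces the problem to a sharp inequality for a single periodic sequence and needs no computer algebra.

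## 1 Introduction

The Adam algorithm of Kingma and Ba [1] need not converge with a constant learning rate, even for exact gradients of a quadratic. Da Silva and Gazeau [2] found a 2-cycle for $\beta_1=0$. Bock and Weiß [3] found one on scalar quadratics for all $\beta_1,\beta_2$ and studied its stability. They also observed longer oscillations numerically, but regarded period 3 as out of reach for computer algebra.

Recent work has added to this picture. Fong and Yang [4] construct 4-cycles for $\varepsilon=0$, $\beta_1\ge\sqrt2-1$ and $\beta_2\le\beta_1^2$. Loh et al. [5] analyze the 2-cycles of RMSProp in several variables and compute invariant circles and chaotic attractors. Regis and Chewi [6] discuss period doubling as a possible obstacle to models based on two-periodic oscillation. To our knowledge, none of this excludes any period for all learning rates, and it does not decide whether 3-cycles or 4-cycles exist at the default hyperparameters.

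We ask: *given $\beta_1$ and $\beta_2$, what is the smallest period above 2 that Adam can have on a quadratic?* We show that it is the first even integer larger than

$$q_*=\frac{2\pi}{\arccos\dfrac{\beta_2-\beta_1}{1-\beta_1\beta_2}},$$

provided that

$$32\le q_*\le\frac1{7(1-\beta_2)}.\tag{H}$$

Thus $q_*$ should be long compared with one step and short compared with the memory of the second moment. The existence of all even periods above $q_*$ does not need (H). In particular it gives 4-cycles whenever $\beta_2<\beta_1$, for every $\varepsilon>0$. Adam acts coordinatewise and does not commute with rotations, so we treat general Hessians directly.

Several tools are borrowed. Lower bounds for periods go back to Yorke's theorem [7], although our bound involves no Lipschitz constant. The summation by parts in Steps 3 and 4 is the argument behind the Cramér–Rao inequality. Step 5 follows the proof of the Hopf bifurcation theorem in [8]. Cycles built from cyclic shifts appear in the work of Goujaud, Taylor and Dieuleveut [9] on the heavy ball method. Huffman and Cohen [10] construct closed orbits in continuous time by prescribing the force and balancing a dissipation, and Step 6 is similar in spirit.

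Section 2 fixes the algorithm and lists the steps of the proof. Section 3 excludes the short cycles and Section 4 constructs the long ones. Numerical values and a discussion follow.

*Notation:* For a real $q$-periodic sequence $a$, we write $\langle a\rangle$ for its mean, $\|a\|^2=\langle a^2\rangle$, $(Sa)_t=a_{t+1}$ and $\Delta=S-I$. With $z_j=\exp(2\pi ij/q)$ its Fourier coefficients are $\hat a_j=\langle a_tz_j^{-t}\rangle$. We put $\sigma_j=\sin(\pi j/q)$ and $\tau_j=\tan(\pi j/q)$. The projection onto the modes $j=\pm1$ is $P$, and the projection onto the modes $j\ne0,\pm1$ is $Q$.

## 2 Outline of the Proof

### 2.1 Definition of the Algorithm

Let $\alpha,\varepsilon>0$, $0\le\beta_1<1$ and $0<\beta_2<1$. Let $f(w)=\frac12w^\top Cw+c^\top w$ with $C$ symmetric, and $g_t=\nabla f(w_t)$. We use the autonomous system of [3], with componentwise operations:

$$\begin{aligned}m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t,\\ v_{t+1}&=\beta_2v_t+(1-\beta_2)g_t^2,\\ w_{t+1}&=w_t-\alpha\,m_{t+1}/\sqrt{v_{t+1}+\varepsilon}.\end{aligned}\tag{1}$$

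A *$q$-cycle* is a solution of minimal period $q$, stable or not. The bias correction multiplies $\alpha$ by a factor tending to 1. Hence any periodic sequence approached by the corrected algorithm solves (1).

We abbreviate

$$b=\beta_1,\qquad A=\frac{1-\beta_1}{1+\beta_1},\qquad B=\frac{1-\beta_2}{1+\beta_2},\qquad \Gamma=\frac BA=\tan^2\frac\pi{q_*}.$$

The function

$$\theta_*(\tau)=\frac{A(B^2+\tau^2)}{B(1+A^2\tau^2)}$$

increases strictly in $\tau^2$ and equals 1 at $\tau^2=\Gamma$. So for $q\ge3$,

$$\theta_*(\tau_1)<1\iff q>q_*.\tag{2}$$

Condition (H) gives $\beta_2\ge223/224$. Since $y\tan(\pi/y)$ decreases to $\pi$, it also gives

$$\Gamma\le0.00971,\quad (q_*+1)^2\Gamma\le10.564,\quad B\le\tfrac1{447},\quad Bq_*\le0.0716,\quad AB\le0.00052.\tag{3}$$

### 2.2 Steps of the Proof

1. We assign a number $W(g)$ to each scalar periodic gradient sequence. On a cycle, these numbers sum to zero over the coordinates. This removes $C$, $\alpha$ and the dimension from the problem.
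2. We derive a priori bounds for sequences with $W(g)\le0$.
3. We show $W(g)>0$ for odd $q\le q_*+1$ and $g\ne0$.
4. We show $W(g)>0$ for even $q\le q_*$, unless $g$ alternates, that is, $g_{t+1}=-g_t$ for all $t$.
5. We obtain every even period $q>q_*$ by bifurcation from a 2-cycle.
6. We obtain every odd period $q\ge\frac32q_*$ from the Borsuk–Ulam theorem.

## 3 Non-Existence of Short Limit Cycles in Adam

**Step 1: A balance law.** Let $g$ be a scalar $q$-periodic sequence. The first two equations of (1) have unique periodic solutions $m,v$. Put

$$r_t=(v_t+\varepsilon)^{-1/2},\qquad u_t=r_tm_t,\qquad W(g)=\langle g_t(u_t+u_{t+1})\rangle.$$

If $g$ alternates, so does $u$, and $W(g)=0$. On a cycle we have $\alpha(u_t+u_{t+1})=w_{t-1}-w_{t+1}$ in every coordinate. The symmetry of $C$ then gives, for the coordinates $g^i$ of the gradient,

$$\alpha\sum_iW(g^i)=\big\langle(Cw_t+c)^\top(w_{t-1}-w_{t+1})\big\rangle=0.\tag{4}$$

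To rewrite $W$, put $n_t=m_t/A+g_t$. Then $bn_t=m_{t+1}/A-g_t$. Expanding $r_tn_t^2-r_{t+1}(bn_t)^2$ and averaging yields

$$\frac2AW(g)=\langle(r_t-b^2r_{t+1})n_t^2\rangle-\langle(r_t-r_{t+1})g_t^2\rangle.\tag{5}$$

For $\varrho=\|g\|>0$ we normalize:

$$x_t=\frac{(-1)^tg_t}\varrho,\qquad \zeta_t=\frac{(-1)^tn_t}\varrho,\qquad e=x^2-1,\qquad \nu=\frac v{\varrho^2}-1.$$

The sequences $x,\zeta$ are periodic for even $q$ and antiperiodic for odd $q$. They satisfy $\zeta_{t+1}+b\zeta_t=\Delta x_t$. The sequences $e,\nu$ are periodic with mean zero. The equation for $v$ reads $e=s+d$, where

$$s_t=\frac{\nu_t+\nu_{t+1}}2,\qquad d_t=\frac{\nu_{t+1}-\nu_t}{2B}.$$

In Fourier coefficients, for $j\ne0$,

$$|\hat s_j|\le|\hat\nu_j|\le\frac B{|\sigma_j|}|\hat e_j|,\qquad \hat d_j=\frac{i\tau_j}{B+i\tau_j}\hat e_j,\qquad \langle de\rangle=\|d\|^2.\tag{6}$$

For $j=q/2$ the second formula means $\hat d_j=\hat e_j$.

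Up to a positive constant, $r_t$ equals $\varphi(\nu_t)$, where

$$\varphi(\nu)=(1+\theta\nu)^{-1/2},\qquad\theta=\frac{\varrho^2}{\varrho^2+\varepsilon}.$$

Let $\chi_t>0$ be the mean of $-2\varphi'$ between $\nu_t$ and $\nu_{t+1}$, so that $\varphi(\nu_t)-\varphi(\nu_{t+1})=B\chi_td_t$. By (5), $W(g)$ is a positive multiple of $L-R$, with

$$L=\frac{1-b^2}B\langle\omega\zeta^2\rangle,\qquad R=\langle\chi de\rangle,\qquad\omega=\varphi(\nu)+\lambda\chi d,\qquad\lambda=\frac{Bb^2}{1-b^2}\le\frac\Gamma4.\tag{7}$$

Finally, set $E=\|e\|$ and $D=\frac{1-b^2}B\|\zeta\|^2$. Since $\|\Delta x\|\le(1+b)\|\zeta\|$, we have

$$\|\Delta x\|^2\le\Gamma D.\tag{8}$$

**Step 2: A priori bounds.** In Steps 2–4 we assume (H) and $3\le q\le q_*+1$. We suppose that $g$ does not alternate and that $W(g)\le0$, and we derive a contradiction. Note that $\lambda\le0.00243$.

The number $1+\nu_t$ is a mean of the values $x^2$ with weights

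$$\beta_2^k\Big/\Big(\frac1q\sum_{l=0}^{q-1}\beta_2^l\Big),\qquad0\le k<q.$$

As $(q-1)(1-\beta_2)\le1/7$, Bernoulli's inequality bounds these weights above by $14/13$. Their reciprocals are at most $\frac12(1+\beta_2^{1-q})\le13/12$. Together with (3), (6) and $\sum_{j=1}^{q-1}\sigma_j^{-2}=(q^2-1)/3$, this gives

$$N:=\|\nu\|_\infty\le\min\{1/13,\ 0.0427E\}.\tag{9}$$

The Taylor coefficients of $\varphi$ are dominated by those of $(1+\nu)^{-1/2}$. Writing $\chi=\theta+\xi$ and $\theta_2=2\varphi''(0)\in[0,\frac32]$, we obtain

$$|\xi|\le1.66N,\qquad|\xi+\theta_2s|\le2.06N^2.\tag{10}$$

By convexity $\varphi(\nu)\ge1-\theta\nu/2$. Also $d=x^2-1-s\ge-14/13$. Hence $\omega\ge0.997-N/2$, while $R\le(1+1.66N)E^2$. From $L\le R$ we get

$$D\le\frac{1+1.66N}{0.997-N/2}E^2\le(1.004+2.245N)E^2.$$

By (9),

$$D\le1.177E^2\qquad\text{and}\qquad D\le(1.004+0.096E)E^2.\tag{11}$$

In particular $E>0$, for otherwise $x$ would be constant by (8) and $g$ would alternate.

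The next two steps use the identity

$$(\Phi_t^2+\Phi_{t-1}^2)(\Phi_t-\Phi_{t-1})=\tfrac23(\Phi_t^3-\Phi_{t-1}^3)+\tfrac13(\Phi_t-\Phi_{t-1})^3.\tag{12}$$

**Step 3: Odd periods.** Let $q$ be odd. Since $x$ is antiperiodic, we can shift time so that $x_qx_{q+1}\le0$. Put $y_t=x_t$ for $1\le t\le q$, and $y_0=y_{q+1}=0$. Then (8) gives $\sum_{t=0}^q(\Delta y_t)^2\le q\Gamma D$. By the Cauchy–Schwarz inequality,

$$\max x^2\le\tfrac12\sum_{t=0}^q|\Delta(y^2)_t|\le q\sqrt{\Gamma D},\qquad\text{so}\qquad\langle x^6\rangle\le q^2\Gamma D.$$

Let $\Phi_t=\sum_{k=1}^tx_k^2-q/2$ for $0\le t\le q$. Summation by parts gives

$$q(1+E^2)=\sum_{t=1}^qx_t^4=-\sum_{t=0}^q\Phi_t(y_t+y_{t+1})\Delta y_t.$$

By (12),

$$\sum_{t=0}^q\Phi_t^2(y_t+y_{t+1})^2\le2\sum_{t=1}^q(\Phi_t^2+\Phi_{t-1}^2)x_t^2=\frac{q^3}3+\frac23q\langle x^6\rangle.$$

Now apply the Cauchy–Schwarz inequality, (3), (11) and $2E^3\le E^2+E^4$:

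$$\begin{aligned}(1+E^2)^2&\le3.522D+0.0685D^2\\&\le3.537E^2+0.339E^3+0.096E^4\le3.707E^2+0.266E^4.\end{aligned}$$

Thus $1-1.707E^2+0.734E^4\le0$. This is impossible, because $1.707^2<4\cdot0.734$.

**Step 4: Even periods.** Let $q\le q_*$ be even. At $q=q_*$ and $\theta\to1$ the leading terms of $L$ and $R$ can cancel, so we need an estimate with a margin of fourth order.

*(a) Preparations.* As in Step 3,

$$\|e\|_\infty\le\tfrac q2\langle|\Delta(x^2)|\rangle\le q\sqrt{\Gamma D}\le3.54E.$$

Since $E^2=\langle ex^2\rangle\le\|e\|_\infty$, it follows that $E\le3.54$ and $\|e\|_\infty\le12.6$.

Let $\Phi$ be the periodic sequence of mean zero with $\Phi_t-\Phi_{t-1}=e_t$. Then $E^2=-\langle\Phi_t(x_t+x_{t+1})\Delta x_t\rangle$. By (12),

$$\langle\Phi_t^2(x_t+x_{t+1})^2\rangle\le2\langle(\Phi_t^2+\Phi_{t-1}^2)(1+e_t)\rangle=4\|\Phi\|^2+\tfrac23\langle e^3\rangle.$$

Therefore

$$E^4\le\|\Delta x\|^2\Big(\sum_{j\ne0}\frac{|\hat e_j|^2}{\sigma_j^2}+\frac23\langle e^3\rangle\Big).\tag{13}$$

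With (8) and (11) this yields $1\le1.18\,\Gamma(\sigma_1^{-2}+8.4)$. Hence

$$\sigma_1^2\le0.0127,\qquad q\ge28,\qquad\sigma_2^2\ge3.949\,\sigma_1^2.$$

We use two elementary facts, valid for all $a,a'$ and for $l$ of mean zero:

$$\|Pa\|_\infty\le\sqrt2\|Pa\|,\qquad|\langle l\,Pa\,Pa'\rangle|\le\tfrac1{\sqrt2}\|Ql\|\,\|Pa\|\,\|Pa'\|.\tag{14}$$

The second holds because $Pa\,Pa'$ contains only the modes $0,\pm2$.

Put $E_1=\|Pe\|$ and $F=\|Qe\|$. Since $|\hat e_1|\le\langle x^2\rangle=1$, we have $E_1^2\le2$ and $\|Pe\|_\infty,\|Pd\|_\infty\le2$. With $a_j=|\hat x_j|$, define

$$H^2=2a_1^2,\qquad\kappa^2=2\sum_{j=2}^{q/2}a_j^2,\qquad Y^2=H^2+\kappa^2,\qquad\tilde\zeta=\frac{|z_1+b|}{2\sigma_1}\zeta.$$

From $\hat\zeta_j=\hat x_j(z_j-1)/(z_j+b)$ we see that $\tilde\zeta$ has mean zero and that $\|P\tilde\zeta\|=H$. Moreover its $j$-th coefficient has modulus at least $a_j|\sigma_j|/\sigma_1$. So $K=\|Q\tilde\zeta\|$ and $Z=\|\tilde\zeta\|$ satisfy

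$$Z^2=H^2+K^2,\qquad\|\Delta x\|\le2\sigma_1Z,\qquad K^2\ge3.949\kappa^2.$$

The mode $q/2$ is counted twice in $\kappa^2$, which is harmless since $\sigma_1^{-2}>78$.

Let $\rho=\tau_1^2/(B^2+\tau_1^2)$. Then $\rho\ge1/(1+AB)\ge1/1.001$, and

$$D=4\rho\,\theta_*(\tau_1)Z^2,\qquad L=4\rho\,\theta_*(\tau_1)\langle\omega\tilde\zeta^2\rangle,\qquad R\le\rho E_1^2+F^2+|\langle\xi de\rangle|.$$

By (2), $\theta_*(\tau_1)\ge1$. So (11) and $L\le R$ give

$$4Z^2\le1.18E^2,\qquad4\langle\omega\tilde\zeta^2\rangle\le E_1^2+1.001\big(F^2+|\langle\xi de\rangle|\big).\tag{15}$$

*(b) A lower bound for $Z$.* We have $E_1=\sqrt2|\hat e_1|\le2\sqrt2\sum_{j=0}^{q/2-1}a_ja_{j+1}$. The Cauchy–Schwarz inequality gives

$$E_1\le2Y.$$

Applied with the weights $1,2,2,\dots$ on $a_1^2,a_2^2,a_3^2,\dots$, and using $\|x\|=1$, it also gives

$$E_1^2\le4(H^2+2\kappa^2)\big(1-\tfrac34H^2-\tfrac12\kappa^2\big)\le4H^2+8\kappa^2-3Y^4.$$

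Consequently

$$4Z^2\ge E_1^2+3Y^4+1.97K^2.\tag{16}$$

On the other hand, (13) implies $E^4\le4Z^2\big(E_1^2+F^2/3.949+\frac23\sigma_1^2\langle e^3\rangle\big)$. By the inequality of arithmetic and geometric means,

$$4Z^2\ge E^2+0.746F^2-\tfrac23\sigma_1^2\langle e^3\rangle,\qquad\text{where }\tfrac23\sigma_1^2\le0.0085.\tag{17}$$

Inserting $\langle e^3\rangle\le12.6E^2$ and (15), we find $F^2\le0.385E^2$. Hence $E\le1.276E_1$, and

$$E\le2.56Y,\qquad\|e\|_\infty\le6.4,\qquad E^4=E_1^4+(E_1^2+E^2)F^2\le16Y^4+5.3F^2.\tag{18}$$

By (14) we now have the better bound

$$\langle e^3\rangle=3\langle(Pe)^2Qe\rangle+\langle(2Pe+e)(Qe)^2\rangle\le\tfrac3{\sqrt2}E_1^2F+10.4F^2.$$

So (17) becomes $4Z^2\ge E^2+0.657F^2-0.073Y^2F$. Adding $\frac45$ of this to $\frac15$ of (16) gives

$$4Z^2-E^2\ge0.325F^2+0.6Y^4+0.394K^2-0.059Y^2F.\tag{19}$$

*(c) An upper bound for $Z$.* We have $B/\sigma_1\le0.0716/(32\sin\frac\pi{32})$. By (6),

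$$\|P\nu\|\le0.0229E_1,\qquad\|Q\nu\|\le0.0115F,$$

and the same bounds hold for $s$. Put $M=Pd\,Qe+Qd\,Pe$, so that $de=Pd\,Pe+M+Qd\,Qe$. By (9) and (14),

$$|\langle s\,Pd\,Pe\rangle|\le\tfrac{0.0115}{\sqrt2}E_1^2F,\qquad|\langle Ps\,M\rangle|\le\tfrac{0.0458}{\sqrt2}E_1^2F,$$

$$|\langle Qs\,M\rangle|\le0.046F^2,\qquad|\langle s\,Qd\,Qe\rangle|\le F^2/13.$$

Together with (9) and (10), these imply

$$1.001|\langle\xi de\rangle|\le0.244Y^2F+0.185F^2+0.0038E^4.\tag{20}$$

Next, $\omega\ge1+l-\lambda|\xi d|$, where $l=\theta(\lambda d-\nu/2)$ has mean zero and satisfies

$$l\ge-0.042,\qquad\|l\|\le0.014E,\qquad\|Ql\|\le0.0082F.$$

Since $\|d\|_\infty\le\|e\|_\infty+N\le3.6E$, we have $\lambda|\xi d|\le0.001E^2$. Expand $\tilde\zeta^2=(P\tilde\zeta+Q\tilde\zeta)^2$ and use (14):

$$\langle l\tilde\zeta^2\rangle\ge-\tfrac1{\sqrt2}\|Ql\|H^2-2\sqrt2\|l\|HK-0.042K^2.$$

With $H\le Y$, (15) and (18), we obtain

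$$4\langle\omega\tilde\zeta^2\rangle\ge4Z^2-0.024Y^2F-0.41Y^2K-0.168K^2-0.0012E^4.\tag{21}$$

Substituting (20) and (21) in (15), and bounding $E^4$ by (18), gives

$$4Z^2-E^2\le0.213F^2+0.08Y^4+0.168K^2+0.268Y^2F+0.41Y^2K.\tag{22}$$

*(d) Conclusion.* Comparing (19) with (22) and completing two squares, we find

$$\begin{aligned}0&\ge0.52Y^4+(0.112F^2-0.327Y^2F)+(0.226K^2-0.41Y^2K)\\&\ge(0.52-0.239-0.186)Y^4.\end{aligned}$$

Hence $Y=0$, and (18) gives $E=0$. This contradicts Step 2.

The four steps combine as follows.

**Theorem 1.** *Assume (H). For any dimension, any symmetric $C$ and any $\alpha,\varepsilon>0$, the system (1) has no $q$-cycle with $3\le q\le q_*$. It also has none with $q$ odd and $3\le q\le q_*+1$.*

*Proof.* For these $q$, every term of (4) is nonnegative, and it vanishes only if $g^i$ alternates. So all $g^i$ alternate. Then $m$ alternates, $v$ is constant and $w_{t+2}=w_t$. The period is at most 2. ∎

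## 4 Existence of Long Limit Cycles in Adam

**Step 5: Even periods.** Let $q>q_*$ be even. We do not assume (H). For a $q$-periodic sequence $x$, no longer normalized, put $g_t=(-1)^tx_t$ and $U(x)_t=(-1)^tu_{t+1}$. The map $U$ is smooth and commutes with $S$.

Let $J=S^{q/2}$ and $J_\mu=\frac12\big((1+\mu)I+(1-\mu)J\big)$. Thus $J_\mu$ multiplies even modes by 1 and odd modes by $\mu$. For $a>0$ put $r_a=(a^2+\varepsilon)^{-1/2}$, and consider

$$G(x,a,\mu):=\tfrac12(I+S)J_\mu x-\frac{U(x)}{Ar_a}=0.\tag{23}$$

Suppose that $x$ solves (23) with $\mu>0$. Then so does $Jx$. Define

$$C^{-1}=\frac{\alpha Ar_a}4\begin{pmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{pmatrix},\qquad w_t=(-1)^tC^{-1}\begin{pmatrix}x_t\\(Jx)_t\end{pmatrix}.$$

The matrix $C$ is positive definite. For $f(w)=\frac12w^\top Cw$, equation (23) is exactly the third line of (1).

The constant sequence $x\equiv a$ solves (23) for all $a,\mu$ and gives a 2-cycle. Put $\theta=a^2/(a^2+\varepsilon)$. The derivative of $U/(Ar_a)$ at this solution multiplies the mode $z=z_j$ by

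$$\frac{(1+\beta_1)z}{z+\beta_1}-\theta\,\frac{(1-\beta_2)z}{z-\beta_2}.$$

For $j=q/2$ this equals $(1-\theta AB)/A\ne0$. For all other $j$ it equals $\frac12(1+z_j)h_\theta(\tau_j)$, where

$$h_\theta(\tau)=(1+\tau^2)\Big(\frac1{1+iA\tau}-\frac{\theta B}{B+i\tau}\Big),\qquad\operatorname{Im}h_\theta(\tau)=\frac{B\tau(1+\tau^2)}{B^2+\tau^2}\big(\theta-\theta_*(\tau)\big).$$

By (2), we can choose $a_0$ so that $\theta$ takes the value $\theta_0=\theta_*(\tau_1)$. Then

$$\mu_0:=h_{\theta_0}(\tau_1)=\frac{(1+\tau_1^2)(1-AB)}{1+A^2\tau_1^2}>0.$$

At $(a_0,a_0,\mu_0)$ the derivative $\partial_xG$ vanishes on the modes $\pm1$. It is invertible on all other modes:

- For $j=0$ its multiplier is $\theta_0\ne0$.
- For $j=q/2$ its multiplier is $-(1-\theta_0AB)/A\ne0$.
- For $2\le|j|<q/2$, the number $h_{\theta_0}(\tau_j)$ is not real, so it differs from both 1 and $\mu_0$.

Now substitute $x_t=a+\eta\big(\cos(2\pi t/q)+\psi_t\big)$ with $P\psi=0$. The map $G/\eta$ extends smoothly to $\eta=0$, where it vanishes at $(\psi,a,\mu)=(0,a_0,\mu_0)$. Its derivative in $\psi$ there is an isomorphism of $\ker P$. Its derivatives in $\mu$ and $a$ lie in the modes $\pm1$. Up to a common nonzero factor, they are given by the complex numbers

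$$1\qquad\text{and}\qquad-\theta'(a_0)\,\partial_\theta h_\theta(\tau_1).$$

The second is not real, so the two are linearly independent over $\mathbb R$.

The implicit function theorem gives solutions of (23) for all small $\eta\ne0$, with $\mu>0$ and $x>0$. The sequence $|g|=x$ has a nonzero first mode. Hence the minimal period is $q$.

**Step 6: Odd periods.** Assume (H), and let $q\ge\frac32q_*$ be odd. Let $V$ be the plane of $q$-periodic sequences

$$p_t=(-1)^t\sqrt2\,\varrho\cos(\pi t/q+\gamma),\qquad\varrho\ge0,\ \gamma\in\mathbb R.$$

It consists of the modes $\pm(q-1)/2$. We first show that $W$ changes sign between two circles in $V$.

In the notation of Step 1, $e_t=\cos(2\pi t/q+2\gamma)$. Put $\Sigma=(B^2+\tau_1^2)/\Gamma$. Since $\tau_1\le\frac23\sqrt\Gamma$, we have $\Sigma\le0.445$. Direct calculation gives

$$D\le\frac{4\tan^2(\pi/2q)}\Gamma\le\frac{\tau_1^2}\Gamma,\qquad\|d\|^2=\frac{\tau_1^2}{2\Gamma\Sigma},\qquad|d|\le1,\qquad|\nu|\le\sqrt{\frac{(1+\tau_1^2)AB}\Sigma}.$$

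As $\varrho\to0$, we have $\omega\to1$ and $\chi\to0$ uniformly, while $D>0$ is fixed. So $W>0$ on a small circle $\|p\|=\varrho_0$.

Choose $\varrho_1>\varrho_0$ so that $\theta=1.49\sqrt\Sigma<1$. Then $|\theta\nu|\le0.035$. On this range $0.949\theta\le-2\varphi'\le1.055\theta$ and $\omega\le1.021$. The integrals of $\nu\varphi'(\nu)$ between consecutive values $\nu_t$ sum to zero over a period. Therefore

$$B|\langle\chi ds\rangle|=\Big|\Big\langle\int_{\nu_t}^{\nu_{t+1}}(\nu-s_t)\varphi'(\nu)\,\mathrm d\nu\Big\rangle\Big|\le0.53\,\theta B^2\|d\|^2.$$

It follows that

$$R=\langle\chi d^2\rangle+\langle\chi ds\rangle\ge0.947\,\theta\|d\|^2\ge1.05\,\tau_1^2/\Gamma>L.$$

Thus $W<0$ on the circle $\|p\|=\varrho_1$.

For any $q$-periodic $g$, let $w(g)$ be the periodic solution of mean zero of

$$w_t-w_{t+1}=\alpha(u_{t+1}-\langle u\rangle).$$

This defines a smooth odd map. Let $\Pi$ be the orthogonal projection onto $V$, and let $p\in V$ with $\|p\|\le\varrho_1$. For small $\eta>0$, the contraction principle solves

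$$g=p+\eta(I-\Pi)w(g).\tag{24}$$

The solution $g(p)$ is continuous and odd in $p$, and it tends to $p$ uniformly as $\eta\to0$. Fix $\eta$ so small that two things hold:

- $W(g(p))$ has the above signs on the two circles.
- $\langle u(g(p))\,m(p)\rangle>0$ for $\varrho_0\le\|p\|\le\varrho_1$.

The second is possible because at $\eta=0$ this mean is $\langle rm^2\rangle$.

Since $W$ is even, the set

$$\Omega=\{\|p\|<\varrho_0\}\cup\{\|p\|<\varrho_1:\ W(g(p))>0\}$$

is a bounded symmetric open neighbourhood of 0 in $V$. Its boundary lies between the two circles, and $W(g(p))=0$ there. By the Borsuk–Ulam theorem [11], a continuous odd real function on the boundary of such a planar set has a zero. So there is $p\in\partial\Omega$ for which $g=g(p)$ satisfies both $W(g)=0$ and $\langle u\rangle=0$.

For this $p$, the sequence $w=w(g)$ obeys the third line of (1). The operator $S^{-1}-S$ is skew and commutes with $\Pi$. By (24),

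$$0=\alpha W(g)=\langle p\,(S^{-1}-S)\Pi w\rangle.$$

On $V$ this operator is a nonzero multiple of a rotation by a right angle. Hence $\Pi w=\mu p$ for some real $\mu$. Moreover $\mu>0$, because

$$0<\alpha\langle u\,m(p)\rangle=\mu\langle(p_t-p_{t+1})\,m(p)_{t+1}\rangle=\frac\mu{2A}\|\Delta m(p)\|^2.$$

Therefore $g=Cw$ with the positive definite circulant matrix $C=\mu^{-1}\Pi+\eta(I-\Pi)$. The vectors $S^tw\in\mathbb R^q$ have gradients $S^tg$ and form a cycle of (1). Its minimal period is $q$, since $p\ne0$ and $(q-1)/2$ is prime to $q$.

This proves the existence statement.

**Theorem 2.** *Fix $\alpha,\varepsilon>0$.*

*(a) For all $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and every even $q>q_*$, the system (1) has a $q$-cycle on some strictly convex quadratic in two variables.*

*(b) Under (H), for every odd $q\ge\frac32q_*$ it has a $q$-cycle on some strictly convex quadratic in $q$ variables.*

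Theorems 1 and 2 together answer our question.

**Theorem 3.** *Assume (H). An even number $q\ge4$ is the minimal period of a cycle of Adam on some strictly convex quadratic if and only if*

$$\cos\frac{2\pi}q>\frac{\beta_2-\beta_1}{1-\beta_1\beta_2}.$$

*The smallest period above 2, even or odd, is $2\lfloor q_*/2\rfloor+2$.*

*Remark.* Kingma and Ba divide by $\sqrt v+\varepsilon$. In that case $\theta=\varrho/(\varrho+\varepsilon)$ and

$$\varphi(\nu)=\big(1-\theta+\theta\sqrt{1+\nu}\big)^{-1}=\sum_{k\ge0}\theta^k\big(1-\sqrt{1+\nu}\big)^k.$$

This function is convex and decreasing, with $\varphi'(0)=-\theta/2$. Its Taylor coefficients in $-\nu$ lie between 0 and those of $(1+\nu)^{-1/2}$. Steps 1–4 use nothing else about $\varphi$. Step 5 holds with $r_a=1/(a+\varepsilon)$ and $\theta=a/(a+\varepsilon)$. So Theorems 1, 2(a) and 3 also hold for the original placement of $\varepsilon$.

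## 5 Numerical Values: The Shortest Limit Cycles

Since $\cos(2\pi/q_*)\le\beta_2$, we have $1-\beta_2\le2\pi^2/q_*^2$. The upper bound in (H) therefore holds whenever $\beta_2\ge0.999$, and also whenever $q_*\ge139$. The number $q_*$ decreases in $\beta_1$ and increases in $\beta_2$. Hence (H) holds for all $\beta_1\le0.9$, $\beta_2\ge0.999$. It also follows that the smallest period above 2 is $q_*+O(1)$, uniformly over *all* hyperparameters.

The table evaluates Theorems 2 and 3 for four choices.

| $\beta_1$ | $\beta_2$ | $q_*$ | impossible periods | next period after 2 | all periods occur from |
|---|---|---|---|---|---|
| 0.9 | 0.999 | 32.33 | 3–33 | 34 | 48 |
| 0.5 | 0.999 | 81.14 | 3–81 | 82 | 122 |
| 0 | 0.999 | 140.48 | 3–141 | 142 | 210 |
| 0.9 | 0.9999 | 101.96 | 3–101 | 102 | 152 |

The shortest cycle does not need an ill-conditioned problem. For the first row, Step 5 gives $\theta_0\approx0.903$ and $\mu_0\approx1.0085$. With $\alpha=10^{-3}$ and $\varepsilon=10^{-8}$, the 34-cycles branch off at a Hessian with eigenvectors $(1,\pm1)$ and eigenvalues near $12.2$ and $12.1$.

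## 6 Conclusion and Discussion

At the default hyperparameters, the 2-cycle of [3] is followed by a gap that no choice of quadratic, dimension or learning rate can fill. In particular no 2-cycle on a quadratic can double its period, and the bias-corrected algorithm cannot converge to a cycle of period $3,\dots,33$. If the longer oscillation in the first experiment of [3] is periodic, its period is at least 34.

The reason is visible in (7). The term $L$ damps every departure from alternating gradients, while the response $R$ of the second moment feeds it. The two can balance only for a modulation of period larger than $q_*$.

Three points remain open. We have not decided the odd periods between $q_*+1$ and $\frac32q_*$. We do not claim the exact threshold outside (H). Finally, Theorem 2 says nothing about the stability of its cycles, so the shortest *attracting* cycle of period above 2 may be longer still.
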